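# Logarithmic Expected Iteration Count for an Infeasible-Interior-Point Algorithm on Planted Random Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Anstreicher, Ji, Potra and Ye proved that an infeasible-interior-point algorithm solves Todd's degenerate random linear programs exactly in $O(n\ln n)$ expected iterations. The best published bound that we know for this model is $O(\sqrt n\ln n)$. We construct a different infeasible-interior-point algorithm whose expected number of iterations is $O(\ln n)$. Every linear system solved counts as an iteration. The count also includes the work of the termination scheme, which combines a projection with a pivoting crossover. The bound is uniform in the number of constraints and in the degree of degeneracy. We keep Todd's strictly complementary half-normal planted solution, but the matrix need not be Gaussian: its entries may be i.i.d. from any symmetric sub-Gaussian law of variance one. The constants, including those used by the algorithm, depend only on the sub-Gaussian moment.

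**Keywords:** Linear Programming, Average-Case Behavior, Infeasible-Interior-Point Algorithm, Sub-Gaussian Matrices.

**Running Title:** Logarithmic Iteration Count for Random LPs

## 1. Introduction

Todd (1991) proposed generating random linear programs by planting an optimal primal-dual pair and drawing a Gaussian constraint matrix. Ye (1994) obtained high-probability iteration bounds for interior point methods on such problems. Anstreicher, Ji, Potra and Ye (1999) studied a version, called TDMV1, that permits any degree of primal or dual degeneracy and supplies no feasible starting point. They showed that the algorithm of Potra (1994), with the termination scheme of Ye (1992), finds an exact solution in $O(n\ln n)$ expected iterations, where $n$ is the number of variables. For the homogeneous self-dual method of Ye, Todd and Mizuno (1994) the bound is $O(\sqrt n\ln n)$; see Anstreicher et al. (1993) and the correction in Anstreicher et al. (1999, Section 4).

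These analyses combine a worst-case estimate of the steplength with probabilistic estimates of the starting point and of the accuracy needed to terminate. Mizuno, Todd and Ye (1993) argued that much longer steps should be typical. Their argument, however, makes a randomness assumption at each iteration that is not derived from a distribution on the data.

Several more recent results are related. Xiong (2025) gave polynomial high-probability bounds for a first-order method on a sub-Gaussian form of Todd's model. For arbitrary data and accuracy $\varepsilon$, Lee and Sidford (2019) need $\tilde O(\sqrt{\operatorname{rank}A}\,\ln(1/\varepsilon))$ linear systems. Jiang, Kyng and Zöcklein (2026) need only $O(\ln(n/\varepsilon))$ long steps, but each step solves a nonlinear equation by a long sequence of randomized coordinate updates. Their result concerns arithmetic running time, which we do not claim to improve.

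In this paper we show that $O(\ln n)$ expected iterations suffice for an exact solution of TDMV1, for all dimensions and all degrees of degeneracy (Theorem 5.8). The same holds for symmetric sub-Gaussian matrices, including matrices of random signs. The algorithm is not Potra's. It uses no information about the planted solution, not even the size of its support.

The obstacle to a purely logarithmic bound is the ratio test, which lets the worst of $n$ components dictate the steplength. We never shorten a step. When the Newton step is too large in some component, we change the equation used for that component. We then show that the resulting corrector contracts in a norm that tolerates a sparse set of large errors. The required property of the matrix holds simultaneously for all such sets, so we never condition on an iterate.

Several ingredients are borrowed.

- Paths that combine logarithmic and quadratic penalties appear in Tseng (1993).
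- Our parametrization of centered pairs is the smoothing of Chen and Harker (1993) and Kanzow (1996), used with interior iterates by Xu and Burke (1999).
- The replacement equation is a Peaceman–Rachford step (Lions and Mercier 1979). Splitting or fixed-point steps on all components of a barrier problem appear in Lin, Ma, Ye and Zhang (2018) and in Jiang et al. (2026).
- Correctors aimed at outlying components go back to Gondzio (1996).
- Our union bounds over sparse sets are in the spirit of Candès and Tao (2005).

## 2. The Infeasible-Interior-Point Algorithm

Let $A$ be $m\times n$, with $1\le m\le n$ and $n\ge2$. We assume that
$$\text{(LP)}\ \ \min\{c^\top x\mid Ax=b,\ x\ge0\},\qquad \text{(LD)}\ \ \max\{b^\top y\mid A^\top y+s=c,\ s\ge0\}$$
have optimal solutions. Let $L=\ker A$, let $P$ be the orthogonal projection onto $L$, and let $A^+$ be the pseudoinverse. Products, quotients and functions of vectors are componentwise. The vector of ones is $e$, the negative part of $h$ is $h^-$, and $h_S$ is the restriction of $h$ to $S$, padded with zeros when convenient. The Euclidean and operator norms are written $\|\cdot\|$.

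For $0<\mu\le1$ define the affine space
$$\mathcal A_\mu=\{(x,s)\mid A(x-\mu s)=b,\ \ s-\mu x\in c+L^\perp\}.$$
The algorithm follows the infeasible central path $(x(\mu),s(\mu))$ defined by
$$(x,s)\in\mathcal A_\mu,\qquad xs=\mu e,\qquad (x,s)>0.\tag{2.1}$$
These are the optimality conditions for minimizing the strongly convex function
$$c^\top Px+\frac\mu2\|Px\|^2+\frac1{2\mu}\|(I-P)x-A^+b\|^2-\mu\sum_j\ln x_j .$$
Hence the path exists, is unique and is smooth.

Put $G(t)=\sqrt{t^2+4}$ and $\phi(t)=(G(t)+t)/2$. The positive numbers $\phi(t)$ and $\phi(-t)$ have product $1$, difference $t$ and sum $G(t)$. We start exactly on the path, at
$$\mu=1,\qquad (x,s)=(\phi(z),\phi(-z)),\qquad z=A^+b-Pc .$$

The algorithm has three constant parameters: an integer $T$, and $\theta,\nu\in(0,1/2)$. A *step* takes a positive pair with $xs=\mu e$ and a target $\mu'\le\mu$, and proceeds as follows.

1. Let $x_{[m]}$ be the $m$th largest component of $x$, and set
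$$\rho=\max\{\mu,\min\{1,x_{[m]}\}\}.\tag{2.2}$$
Define $\chi(z)=\big(\rho\,\phi(z),\,(\mu'/\rho)\,\phi(-z)\big)$. Set $z^0=x/\rho-\rho s/\mu'$, $(x^0,s^0)=\chi(z^0)$ and $U=\emptyset$.

2. For $t=1,\dots,T$, find $(u,v)\in\mathcal A_{\mu'}$ satisfying
$$s_j^0u_j+x_j^0v_j=2\mu'\quad(j\notin U),\qquad u_j/\rho+\rho v_j/\mu'=G(\zeta_j)\quad(j\in U).\tag{2.3}$$
Set $z^t=u/\rho-\rho v/\mu'$, and set $\zeta_j=z_j^t$ for $j\in U$. Then add to $U$ each $j\notin U$ with $|u_j-x^0_j|>x_j^0/T$, and initialize $\zeta_j=z_j^0$ for these new indices.

3. Return $\chi\big((z^1+\dots+z^T)/T\big)$.

When $U=\emptyset$, (2.3) is the Newton system for (2.1) at $(x^0,s^0)$. In general it prescribes $u+Dv$ for a positive diagonal matrix $D$. Elimination gives normal equations with the usual matrix $A\tilde DA^\top$, where $\tilde D=(D+\mu'I)(I+\mu'D)^{-1}$. These are consistent and determine $(u,v)$ uniquely, even if $A$ has dependent rows. The returned pair is positive, and all its complementary products equal $\mu'$.

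The algorithm runs in rounds $\ell=1,2,\dots$. Round $\ell$ consists of $2^\ell$ steps with $\mu'=(1-\theta)\mu$, then $2^\ell$ steps with $\mu'=\mu$, and then the termination attempts described next.

## 3. Finite Termination

We use two tests. Each accepts only a feasible complementary pair, so any output is exactly optimal.

The *projection test* is that of Ye (1992) and Mehrotra and Ye (1993), and is applied at the end of every round. With $\sigma=\{j\mid x_j\ge s_j\}$, project $x$ onto $\{x\mid Ax=b,\ x_j=0\text{ for }j\notin\sigma\}$ and $s$ onto $\{s\in c+L^\perp\mid s_\sigma=0\}$. Accept if both projections exist and are nonnegative.

**Lemma 3.1.** Let $(\hat x,\hat s)$ be a strictly complementary optimal pair with supports $B$ and $N$. Let $\Gamma$ be an upper bound for
$$n,\quad \|\hat x+\hat s\|^2,\quad 1/\min_j(\hat x_j+\hat s_j),\quad \|A\|,\quad \|A_B^+\|.$$
There is an absolute constant $C$ such that the projection test succeeds whenever
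$$\varepsilon:=\mu+\|x-x(\mu)\|+\|s-s(\mu)\|\le\Gamma^{-6}/C.$$

*Proof:* Write $(x^*,s^*)$ for the path point, and put $x'=x^*-\mu s^*$ and $s'=s^*-\mu x^*$. Expanding $(x'-\hat x)^\top(s'-\hat s)=0$ gives
$$\hat s^\top x^*+\hat x^\top s^*+\tfrac\mu2(\|x^*\|^2+\|s^*\|^2)\le\mu\big(2n+\tfrac12\|\hat x+\hat s\|^2\big)\le3\Gamma\mu .$$
Thus $\|x^*_N\|+\|s^*_B\|\le3\Gamma^2\mu$, and every component of $x^*_B$ and $s^*_N$ is at least $1/(3\Gamma^2)$. It follows that $\sigma=B$.

Since $A_Nx'_N\in\operatorname{range}A_B$ and $s'_B\in\operatorname{range}A_B^\top$, the points
$$(x'_B+A_B^+A_Nx'_N,\ 0)\qquad\text{and}\qquad s'-A^\top(A_B^\top)^+s'_B$$
lie in the two affine sets. They are within $O(\Gamma^4\varepsilon)$ of $x$ and $s$. The projections therefore move by $O(\Gamma^4\varepsilon)$, and remain positive on $B$ and $N$, respectively. $\square$

The second test handles nearly nondegenerate problems and atypical data. A *level* is a number $k\in\{1,2,4,\dots\}$. Define
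$$\alpha_k=\frac{k}{\max\{k,m\}},\qquad \beta_k=\frac k{\max\{k,n-m\}},\qquad \mu_k=\nu\alpha_k\beta_k .$$
The *core test at level $k$* uses the first iterate with $\mu\le\mu_k$, which is stored for this purpose. Let $r=\lceil k^{7/4}\rceil$ and sort the components of $x$. Let $B'$ index the $\max\{m-r,0\}$ largest, and $N'$ the $\max\{n-m-r,0\}$ smallest. The remaining indices, at most $2r$ in number, form the core $\mathcal C$. Find a solution, if there is one, of
$$Ax=b,\quad A^\top y+s=c,\quad c^\top x=b^\top y,\quad x_{N'}=0,\quad s_{B'}=0,\quad (x_{\mathcal C},s_{\mathcal C})\ge0,\tag{3.1}$$
and accept it if $(x,s)\ge0$. When $r\ge n$ the test always succeeds.

One Gaussian elimination reduces (3.1) to at most $4r$ equations in the nonnegative unknowns $(x_{\mathcal C},s_{\mathcal C})$. We solve these by the randomized pivoting method of Matoušek, Sharir and Welzl (1996). For any $q$ inequalities in $p$ nonnegative variables, that method finds a solution, or detects that there is none, in an expected
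$$\exp\Big(2\sqrt{p\ln(q/\sqrt p)}+O(\sqrt p+\ln q)\Big)$$
arithmetic operations. Here this is $\exp(O(k^{0.9}))$.

The *core search* runs the core tests for $k=1,2,4,\dots$ in order. A *unit* of its work is either one elimination, with its back-substitution, or $n$ arithmetic operations of the pivoting method. At the end of each round $\ell$ for which $\mu\le\mu_1$, the search is resumed for $2^\ell$ units.

We count as an **iteration** every system (2.3), every least-squares problem in the initialization or a projection test, and every unit of the core search. Thus the first $\ell$ rounds take $O(T2^\ell)$ iterations. Arithmetic is exact.

## 4. Random Linear Programs

**The model.** Fix a partition of $\{1,\dots,n\}$ into $B$ and $N$, with $1\le|B|=n_1\le n-1$. The entries of $A$ are i.i.d., symmetric and of variance one, and they satisfy $\Pr(|a_{ij}|>t)\le2\exp(-t^2/\Lambda^2)$. The components of $\hat x_B$ and $\hat s_N$ are i.i.d. $|N(0,1)|$ and independent of $A$, while $\hat x_N=0$ and $\hat s_B=0$. Set $b=A\hat x$ and $c=\hat s+A^\top\hat y$, with $\hat y$ arbitrary.

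Gaussian entries give TDMV1. We write $d=n_1-m$. From now on $C$ denotes a constant depending only on $\Lambda$, which may change between occurrences. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide such constants.

Let $\pi_j$ be the rank of $\hat x_j$ within $B$, or of $\hat s_j$ within $N$, counted from the smallest. At level $k$ put $i_j=\lceil\pi_j/k\rceil$. The *blocks* are the sets $\{j\in B\mid i_j=i\}$ and $\{j\in N\mid i_j=i\}$. The *weight* of a set is $w(S)=\sum_{j\in S}\sqrt{i_j}$, so $w(S)\ge|S|$. Let $\mathcal F$ consist of the blocks and all sets of weight at most $k$, and define
$$\|h\|_\circ=\max_{I\in\mathcal F}\|h_I\|,\qquad \|h\|_+=\sum_{J\text{ a block}}\|h_J\|.$$
Write $h/i$ for the vector $(h_j/i_j)$. Cauchy–Schwarz and $\sum i^{-2}<\infty$ give
$$\begin{gathered}\|h\|_\infty\le\|h\|_\circ\le\|h\|\le\|h\|_+,\qquad |u^\top h|\le\|u\|_+\|h\|_\circ,\\ \|h/i\|\lesssim\|h\|_\circ,\qquad\|h/i\|_+\lesssim\|h\|.\end{gathered}\tag{4.1}$$

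**Lemma 4.1.** Let $0<\eta\le1$.

(a) A set of weight at most $Mk$ splits into at most $2M/\eta+1$ parts, each a singleton or of weight at most $\eta k$. The norms $\|\cdot\|_\circ$ at levels $k$ and $2k$ agree up to an absolute factor.

(b) At most $\exp(5\sqrt\eta\,k)$ sets have weight at most $\eta k$.

(c) If $\|h\|_\circ^2\le\lambda^2\eta k/2$, then $\{j: |h_j|>\lambda i_j^{1/4}\}$ has weight at most $\eta k$.

*Proof:* (a) Make each element of weight above $\eta k/2$ a singleton. Group the others greedily into parts of weight in $(\eta k/2,\eta k]$, leaving at most one lighter part. For the norms, every member of $\mathcal F$ at level $k$ lies in a member at level $2k$. Conversely, a member at level $2k$ is, at level $k$, a union of at most two blocks or a set of weight at most $3k$.

(b) With $t=\eta^{-1/2}$, the number is at most
$$\exp(t\eta k)\prod_j\big(1+\exp(-t\sqrt{i_j})\big)\le\exp(t\eta k+4k/t^2).$$

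(c) Otherwise the splitting in (a) produces a part $I$ of weight above $\eta k/2$. Then $\|h\|_\circ^2\ge\|h_I\|^2>\lambda^2\eta k/2$. $\square$

The next proposition collects the properties of the data that we need. Given $\delta>0$, let $S_0=\{j\mid\pi_j\le\delta k/4\}$. Put $f_j=\alpha_k/\hat x_j$ on $B\setminus S_0$ and $g_j=\beta_k/\hat s_j$ on $N\setminus S_0$, with zeros elsewhere. Define
$$\mathcal P(p)=\|p\|_\circ+|f^\top p|/\sqrt k,\qquad\mathcal D(q)=\|q\|_\circ+|g^\top q|/\sqrt k.$$
The *dual* of a statement is obtained by exchanging $(L,B,\hat x,m,d,\alpha_k,f,\mathcal P)$ with $(L^\perp,N,\hat s,n-m,-d,\beta_k,g,\mathcal D)$.

**Proposition 4.2.** There are constants $0<2\delta\le\epsilon\le1/4$ and $C_*\ge 4$, depending only on $\Lambda$, with the following property. If
$$k\ge C_*\ln n\qquad\text{and}\qquad|d|\le\epsilon k,\tag{4.2}$$
then the statements below and their duals all hold with probability at least $1-C\exp(-k/C)$.

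(G1) We have $\hat x_j\gtrsim\alpha_ki_j$ on $B\setminus S_0$, and $\|\hat x\|^2\lesssim k/\alpha_k$. If $k<m/4$, then $\hat x_j\lesssim\alpha_k$ on the first block of $B$.

(G2) Suppose that either $k<m/4$ and $W$ is the first block of $B$, or $d<-\epsilon k/2$ and $W=\emptyset$. Then for all $\xi\in L$, all $\tau\in\mathbf R$ and all $S$ with $w(S)\le\delta k$,
$$\mathcal P(\xi)\lesssim\|(\xi-\tau g)_{N\setminus S}\|_++|\tau|\sqrt k+\|\xi^-_{W\setminus S}\| .$$

(G3) If $|d|>\epsilon k/2$, then $\|A\|+\|A_B^+\|\lesssim\sqrt n$.

The proof is in the Appendix. We call a level *good* if (4.2), (G1)–(G3) and their duals hold. Under (4.2) we have $n_1\le2k/\alpha_k$, so $B$ has at most $3/\alpha_k$ blocks. Likewise $N$ has at most $3/\beta_k$ blocks. In both cases of (G2), counting gives
$$|(N\cup W)\setminus S|>n-m.\tag{4.3}$$

## 5. Probabilistic Analysis

We first attach a level and a pair of scales to each $\mu\in(0,1]$. These are used only in the analysis.

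Let $k=k(\mu)$ be the least level with $|d|\le\epsilon k$ and $\min\{\mu,\nu\}\le\mu_k$. Put $\bar k=k(1)$, so that $n/2\le\bar k\lesssim n$. Call $\mu$ *regular* if every level from $k(\mu)$ to $\bar k$ is good. For regular $\mu$, define $(\alpha,\beta)$ as follows.

- If $\mu>\mu_k/4$, take $(\alpha,\beta)=(\alpha_k,\beta_k)$.
- Otherwise $\mu\le\mu_{k/2}$, so minimality of $k$ forces $|d|>\epsilon k/2$. Take $\alpha=\alpha_k$ if $d>0$, and $\beta=\beta_k$ if $d<0$. Determine the other scale from $\mu=\nu\alpha\beta$.

In all cases $\alpha\le\alpha_k$ and $\beta\le\beta_k$. The ratio $\omega=\mu/(\alpha\beta)$ lies in $[\nu/4,1]$, and $\omega\le\nu$ unless $\alpha=\beta=1$. Also $n\mu^2\le n\alpha_k\beta_k\le2k$.

In Lemmas 5.1–5.4 we fix a regular $\mu$ and use *scaled variables*: $x$ and $\hat x$ are divided by $\alpha$, and $s$ and $\hat s$ by $\beta$. The vectors $f$ and $g$ are unchanged. The scaled path point $(x^*,s^*)$ and its errors $p^*=x^*-\hat x$ and $q^*=s^*-\hat s$ satisfy
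$$x^*s^*=\omega e,\qquad p^*-\omega\beta^2s^*\in L,\qquad q^*-\omega\alpha^2x^*\in L^\perp .\tag{5.1}$$
By (G1) and the bound on the number of blocks,
$$\hat x_j\gtrsim i_j\ \text{ on }B\setminus S_0,\qquad\alpha^{3/2}\|\hat x\|+\alpha^2\|\hat x\|_+\lesssim\sqrt k.\tag{5.2}$$

Let $W$ be the first block of $B$ if $\alpha=\alpha_k<1/4$, and let $W=\emptyset$ otherwise. Then $\hat x_j\lesssim1$ on $W$. Whenever $\alpha<1/4$, (G2) applies with this $W$. Applying it to the projection of any $p\in\mathbf R^n$ onto $L$ gives, for $w(S)\le\delta k$,
$$\mathcal P(p)\lesssim\|(p-\tau g)_{N\setminus S}\|_++|\tau|\sqrt k+\|p^-_{W\setminus S}\|+\beta^{-1/2}\operatorname{dist}(p,L)\qquad(\alpha<1/4).\tag{5.3}$$
In the remaining case, $\|f\|\lesssim\sqrt k$ gives
$$\mathcal P(p)\lesssim\alpha\|p\|\qquad(\alpha\ge1/4).\tag{5.4}$$
The duals of (5.2)–(5.4) hold as well, with a set $W'\subseteq N$ in place of $W$.

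**Lemma 5.1.** If $\nu$ is a sufficiently small constant, then
$$\|p^*\|_\circ+\|q^*\|_\circ+\alpha\|p^*\|+\beta\|q^*\|\lesssim\sqrt k .$$

*Proof:* We drop the stars. The constants in this proof do not depend on $\nu$. Let $t_j=\hat x_j/x_j$ on $B$ and $t_j=\hat s_j/s_j$ on $N$. Put $\psi_j=(t_j-1)^2/t_j$ and
$$E=\sum_{j\notin S_0}\psi_j+\alpha^2\|p\|^2+\beta^2\|q\|^2 .$$
Orthogonality in (5.1) gives
$$-p^\top q/\omega+\alpha^2\|p\|^2+\beta^2\|q\|^2=n\mu^2-\alpha^2\hat x^\top p-\beta^2\hat s^\top q .$$
For every $j$ we have $-p_jq_j/\omega=t_j-1\ge-1$. This quantity equals $\psi_j-p_j/\hat x_j$ on $B$ and $\psi_j-q_j/\hat s_j$ on $N$. On $B\setminus S_0$ we have $1/\hat x_j=(\alpha/\alpha_k)f_j$, and dually. Hence (4.1) and (5.2) give
$$E\lesssim k+\sqrt k\,\big(\mathcal P(p)+\mathcal D(q)\big).\tag{5.5}$$

Suppose that $\alpha<1/4$, so that $\omega\le\nu$. The set
$$S=S_0\cup\{j\notin S_0\mid\psi_j>2\sqrt{i_j}\,E/(\delta k)\}$$
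has weight at most $\delta k$. Take $\tau=\omega\beta/\beta_k\le1$. From $(t_j-1)^2\le\psi_j(1+|t_j-1|)$ we get $|t_j-1|\le\sqrt{\psi_j}+\psi_j$. Therefore, for $j\in N\setminus S$,
$$|p_j-\tau g_j|=\omega|t_j-1|/\hat s_j\lesssim\nu(\sqrt{\psi_j}+\psi_j)/i_j .$$
Let $E_i$ be the sum of $\psi_j$ over the part of the $i$th block of $N$ outside $S$. By Cauchy–Schwarz,
$$\|(p-\tau g)_{N\setminus S}\|_+\lesssim\nu\sum_ii^{-3/4}\sqrt{E_i}\,\big(1+\sqrt{E/k}\big)\lesssim\nu\big(\sqrt E+E/\sqrt k\big).$$
Moreover $\|p_W^-\|\le\|\hat x_W\|\lesssim\sqrt k$, and
$$\beta^{-1/2}\operatorname{dist}(p,L)\le\beta^{3/2}\|s\|\lesssim\sqrt k+\sqrt E.$$
Now (5.3) yields $\mathcal P(p)\lesssim\sqrt k+\sqrt E+\nu E/\sqrt k$. By (5.4) this bound also holds when $\alpha\ge1/4$. The dual argument gives the same bound for $\mathcal D(q)$.

Substitution in (5.5) gives $E\lesssim k+\sqrt{kE}+\nu E$. For small $\nu$ we conclude that $E\lesssim k$, and the lemma follows. $\square$

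We now fix $\nu$.

**Lemma 5.2.** Let $(x,s)>0$ be a scaled pair with $xs=\omega e$ and $\|x-\hat x\|_\circ+\|s-\hat s\|_\circ\lesssim\sqrt k$. Outside a set of weight at most $\delta k/2$,
$$x_j\lesssim1/i_j\ \text{ on }N\cup W,\qquad s_j\lesssim1/i_j\ \text{ on }B\cup W'.\tag{5.6}$$
The number $\rho$ computed by (2.2) from the unscaled pair satisfies $\rho\asymp\alpha$.

*Proof:* By Lemma 4.1(c), $|x_j-\hat x_j|+|s_j-\hat s_j|\lesssim i_j^{1/4}$ outside a set of weight at most $\delta k/2$. This proves the bound on $x_j$ for $j\in W$, and for $j\in N$ with $i_j$ bounded. If $j\in N$ and $i_j$ exceeds a large constant, the dual of (5.2) gives $s_j\gtrsim i_j$. Then $x_j=\omega/s_j\lesssim1/i_j$. The bound on $s_j$ is dual.

Now return to unscaled variables. If $\alpha<1/4$, then (4.3) and (5.6) give $x_{[m]}\lesssim\alpha$. If $\alpha\ge1/4$, then $1\le4\alpha$. Since $\mu\le\alpha$, both cases give $\rho\lesssim\alpha$.

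If $\beta<1/4$, then more than $m$ indices have $s_j\lesssim\beta$, so $x_{[m]}\gtrsim\mu/\beta\asymp\alpha$. If $\beta\ge1/4$, then $\mu\asymp\alpha$. Both cases give $\rho\gtrsim\alpha$. $\square$

Let $S^*$ be the exceptional set of Lemma 5.2 for the path point, and define
$$\mathcal E_S(p,q)=\sum_{j\notin S}\big[(p_j/x_j^*)^2+(q_j/s_j^*)^2\big].$$

**Lemma 5.3.** If $S\supseteq S^*$ and $w(S)\le\delta k$, then for all $p$ and $q$,
$$\|p\|_\circ^2+\|q\|_\circ^2\lesssim\mathcal E_S(p,q)+\alpha^2\|p\|^2+\beta^2\|q\|^2+\frac{\operatorname{dist}(p,L)^2}\beta+\frac{\operatorname{dist}(q,L^\perp)^2}\alpha.\tag{5.7}$$
If $(p,q)$ is the scaled difference of two points of $\mathcal A_\mu$, then $p^\top q\ge0$ and
$$\|p\|_\circ^2+\|q\|_\circ^2\lesssim\mathcal E_S(p,q)+p^\top q.\tag{5.8}$$

*Proof:* By (5.6) and (4.1), $\|p_{N\setminus S}\|_++\|p_{W\setminus S}\|\lesssim\mathcal E_S(p,q)^{1/2}$. So (5.7) follows from (5.3) with $\tau=0$, from (5.4), and from their duals.

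For a difference of points of $\mathcal A_\mu$ we have $p-\omega\beta^2q\in L$ and $q-\omega\alpha^2p\in L^\perp$. Therefore
$$(1+\mu^2)\,p^\top q=\omega(\alpha^2\|p\|^2+\beta^2\|q\|^2),$$
and each of the last four terms in (5.7) is $\lesssim p^\top q$. $\square$

The next lemma bounds the speed of the path. Let $(\dot x,\dot s)$ be its derivative with respect to $\ln\mu$, scaled by the fixed numbers $\alpha$ and $\beta$.

**Lemma 5.4.** $\|\dot x\|_\circ+\|\dot s\|_\circ\lesssim\sqrt k$.

*Proof:* Put $p=\dot x-p^*$ and $q=\dot s-q^*$. Let $\Omega=\|p\|_\circ+\|q\|_\circ$ and $\Phi=\alpha^2\|p\|^2+\beta^2\|q\|^2$. Differentiating (2.1) and using (5.1), we obtain
$$\dot x/x^*+\dot s/s^*=e,\qquad p-\omega\beta^2\dot s\in L,\qquad q-\omega\alpha^2\dot x\in L^\perp .$$
The first relation gives $\dot x_j\dot s_j\le1/4$. The other two, with Lemma 5.1, give
$$p^\top q=\omega\alpha^2p^\top\dot x+\omega\beta^2q^\top\dot s-\mu^2\dot x^\top\dot s\ \ge\ \tfrac\omega2\Phi-Ck .$$

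For an upper bound, let $a_j=p_j/x^*_j+q_j/s^*_j$. This equals $-p^*_j/x_j^*$ on $B$ and $-q_j^*/s_j^*$ on $N$. By (5.6), these denominators are $\gtrsim i_j$ outside $S^*$. So (4.1) and Lemma 5.1 give $\sum_{j\notin S^*}a_j^2\lesssim k$. Hence
$$\sum_{j\notin S^*}p_jq_j=\tfrac\omega2\Big(\sum_{j\notin S^*}a_j^2-\mathcal E_{S^*}(p,q)\Big)\le Ck-\tfrac\omega2\mathcal E_{S^*}(p,q).$$
On $S^*$ we use $pq=\dot x\dot s-p^*q-pq^*-p^*q^*$. Since $S^*\in\mathcal F$, the sum over $S^*$ is at most $C(k+\sqrt k\,\Omega)$.

Together these estimates give $\mathcal E_{S^*}(p,q)+\Phi\lesssim k+\sqrt k\,\Omega$. The distance terms in (5.7) are at most $\beta^3\|\dot s\|^2+\alpha^3\|\dot x\|^2\lesssim\Phi+k$. Thus $\Omega^2\lesssim k+\sqrt k\,\Omega$, so $\Omega\lesssim\sqrt k$. Lemma 5.1 completes the proof. $\square$

For regular $\mu$, measure the error of an unscaled pair by
$$\Delta_\mu(x,s)=\frac1{\sqrt k}\left(\frac{\|x-x(\mu)\|_\circ}\alpha+\frac{\|s-s(\mu)\|_\circ}\beta\right).$$
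Suppose that $\mu'\in[\mu/2,\mu]$ is regular. Since $\mu_{2k}\ge2\mu_k$ for $k\le n/4$, and $\bar k\lesssim n$, we have $k(\mu)\asymp k(\mu')$. The scales at $\mu$ and $\mu'$ are then comparable, and by Lemma 4.1(a) so are the norms. Integrating Lemma 5.4 gives a constant $C_1\ge1$ such that
$$\Delta_{\mu'}(x,s)\le C_1\big(\Delta_\mu(x,s)+\ln(\mu/\mu')\big).\tag{5.9}$$

**Lemma 5.5.** There is a constant $C_0$, independent of $T$, with the following property. Let $T\ge C_0$, and let $\mu'\in[\mu/2,\mu]$ be regular. Suppose that a step starts from a pair with $\Delta_\mu(x,s)\le1$ and $\Delta_{\mu'}(x,s)\le T^{-3/2}/C_0$. Then its output satisfies
$$\Delta_{\mu'}(x^+,s^+)\le C_0T^{-1/2}\Delta_{\mu'}(x,s).$$

*Proof:* We use the level and the path point belonging to $\mu'$. By Lemmas 5.1 and 5.2 at $\mu$, the numbers $\rho$ and $\mu'/\rho$ are comparable to the two scales. We may therefore scale by $\rho$ and $\mu'/\rho$ instead, which changes only the constants in (5.6) and (5.8). In these variables $x^*s^*=x^0s^0=e$.

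Put $z^*=x^*-s^*$, $h^t=z^t-z^*$, $H=\|h^0\|_\circ$ and $\kappa=1/T\le1/10$. Then $H\lesssim\sqrt k\,\Delta_{\mu'}(x,s)$. By (5.6), $G(z_j^*)\gtrsim i_j$ outside $S^*$. Let $U_t$ be the set $U$ used in the $t$th system, and define
$$S^\dagger=S^*\cup\{j:|h_j^0|>\kappa G(z_j^*)\},\qquad S_t=S^\dagger\cup U_t .$$
For the $t$th solution $(u,v)$ write $p=u-x^*$ and $q=v-s^*$. Then $h^t=p-q$, and
$$4p_jq_j=\big(u_j+v_j-G(z_j^*)\big)^2-(h_j^t)^2 .\tag{5.10}$$
We bound $p_jq_j$ in four cases, using that $G$ is 1-Lipschitz.

*Case 1: $j\notin S_t$.* Since $(\ln\phi)'=1/G$, the number $\lambda=\ln(x_j^0/x_j^*)$ satisfies $|\lambda|\le2|h_j^0|/G(z_j^*)\le2\kappa$. The Newton equation reads $p_j/x_j^0+q_j/s_j^0=2-2\cosh\lambda$. Squaring it gives
$$p_jq_j+\tfrac14\big[(p_j/x_j^*)^2+(q_j/s_j^*)^2\big]\le C\kappa^2(h_j^0/i_j)^2 .$$

*Case 2: $j\in U_t$.* Here $u_j+v_j=G(\zeta_j)$, so (5.10) gives
$$4p_jq_j\le(\zeta_j-z_j^*)^2-(z_j^t-z_j^*)^2 .$$
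The next value of $\zeta_j$ is $z_j^t$, and its first value is $z_j^0$. These bounds therefore telescope over $t$ to at most $(h_j^0)^2$.

*Case 3: $j\in S^\dagger\cap(U_{t+1}\setminus U_t)$.* The Newton equation can be written $u_j+v_j=G(z_j^0)+G'(z_j^0)(z_j^t-z_j^0)$. So $|u_j+v_j-G(z_j^*)|\le|h_j^t|+2|h_j^0|$, and
$$p_jq_j\le|h_j^t||h_j^0|+(h_j^0)^2 .$$
Each index is in this case for at most one $t$.

*Case 4: $j\in S^\dagger\setminus U_{t+1}$.* Here $u_j=x_j^0(1+\gamma)$ and $v_j=s_j^0(1-\gamma)$, with $|\gamma|\le\kappa$. Thus $|z_j^t-z_j^0|\ge2|\gamma|$ and $G(z_j^t)^2-(u_j+v_j)^2=4\gamma^2$. It follows that
$$0\le G(z_j^t)-u_j-v_j\le2\gamma^2\le\kappa|z_j^t-z_j^0|.$$
Then (5.10) gives $p_jq_j\le C\kappa[(h_j^t)^2+(h_j^0)^2]$.

Suppose that $w(S_{t'})\le\delta k$ for some $t'\le T$, and let $Y^2=\sum_{t=1}^{t'}\|h^t\|_\circ^2$. For each $t\le t'$ apply (5.8) with $S=S_t$, and sum the four cases over $j$ and $t$. The sets in Case 3 are disjoint subsets of $S^\dagger\in\mathcal F$, so their total contribution is at most $HY+H^2$. We obtain
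$$Y^2\lesssim T\kappa^2H^2+H^2+HY+\kappa(Y^2+TH^2).$$
For large $T$ this implies $Y\lesssim H$, with a constant independent of $T$.

We now verify $w(S_t)\le\delta k$ by induction on $t$. An index in $S^\dagger\setminus S^*$ has $|h_j^0|\gtrsim\kappa i_j$. An index in $U_{t+1}\setminus S_t$ has
$$|h_j^t-h_j^0|>\kappa G(z_j^0)\gtrsim\kappa i_j,$$
and the induction hypothesis gives $\|h^t-h^0\|_\circ\lesssim H$. Apply Lemma 4.1(c) with $\eta=\delta/(2T)$. Each of these sets has weight at most $\delta k/(2T)$, provided that $H^2\le k/(CT^3)$. The hypothesis of the lemma ensures this when $C_0$ is large. For $t\le T$, the set $S_t$ is the union of $S^*$ and at most $T$ such sets. This establishes both the base case and the induction step.

The average of $h^1,\dots,h^T$ therefore has norm at most $Y/\sqrt T\lesssim H/\sqrt T$. Since $\phi$ is 1-Lipschitz, the lemma follows. $\square$

Fix $T\ge C_0$ so that $C_0T^{-1/2}\le1/(3C_1)$. Then fix $\theta<1/2$ so that $3C_1\theta\le T^{-3/2}/C_0$.

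**Lemma 5.6.** Every iterate with a regular parameter $\mu$ satisfies $\Delta_\mu\le\theta$. From such an iterate, a step with $\mu'=\mu$ at least halves $\Delta_\mu$.

*Proof:* The initial error is zero, and every parameter larger than a regular one is regular. If $\Delta_\mu\le\theta$ and $\mu'=(1-\theta)\mu$ is regular, then (5.9) gives $\Delta_{\mu'}\le3C_1\theta$. By Lemma 5.5 the step reduces this to at most $\theta$. The case $\mu'=\mu$ follows directly from Lemma 5.5. $\square$

**Lemma 5.7.** Let $n$ be sufficiently large. If $k\le\bar k$ and every level from $k$ to $\bar k$ is good, then the core test at level $k$ succeeds.

*Proof:* We may assume $r<n$, so $k\le n/2$. The stored iterate has $\mu_{k/2}\le\mu_k/2<\mu\le\mu_k$. Thus $\mu$ is regular, its level is $k$, and its scales are $(\alpha_k,\beta_k)$. In unscaled variables, Lemmas 5.1 and 5.6 give $\|x-\hat x\|_\infty\lesssim\alpha_k\sqrt k$. Note that $k$ is large, by (4.2).

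Suppose that $B'\ne\emptyset$. Then $m>r>4k$. At least $n_1-r/2\ge m-r$ indices of $B$ have rank above $r/2$, and by (G1) they satisfy $\hat x_j\gtrsim\alpha_kk^{3/4}$. Since $B'$ indexes the $m-r$ largest components of $x$, it follows that
$$\hat x_j\gtrsim\alpha_kk^{3/4}\qquad(j\in B').\tag{5.11}$$
In particular $B'\subseteq B\setminus W$, where $W$ is the first block of $B$. Dually, $N'\subseteq N$. Hence the planted solution satisfies (3.1).

Let $(\tilde x,\tilde s)$ be any solution of (3.1). Then $\tilde x^\top\tilde s=0$ and $(\tilde x-\hat x)^\top(\tilde s-\hat s)=0$, so $\hat s^\top\tilde x+\hat x^\top\tilde s=0$. Every term in this sum is nonnegative, so $\tilde x_N=0$ and $\tilde s_B=0$.

If $B'\neq\emptyset$, then $W\subseteq\mathcal C$ and $\tilde x_W\ge0$. Now (G2), with $\tau=0$ and $S=\emptyset$, gives
$$\|\tilde x-\hat x\|_\infty\lesssim\|\hat x_W\|\lesssim\alpha_k\sqrt k.$$
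By (5.11), $\tilde x_{B'}>0$. Dually $\tilde s_{N'}>0$, so the test accepts. $\square$

We can now prove the main result.

**Theorem 5.8.** For every $\Lambda$ there are parameters $T,\theta,\nu$ and a constant $C$ with the following property. Let the algorithm of Section 2, with the termination scheme of Section 3, be applied to the model of Section 4, for any $1\le m\le n$ and $1\le n_1\le n-1$. Then it terminates with exact optimal solutions of LP and LD, and the number $K$ of iterations satisfies
$$E[K]\le C\ln n .$$
The expectation is over the data and the random choices of the pivoting method. In particular, the bound holds for TDMV1.

*Proof:* Let $Z$ be the number of units that the core search needs in order to succeed. Since $\mu_1\ge\nu/n^2$, the search is active in every round with $2^\ell\ge C\ln n$. Hence
$$K\lesssim\ln n+Z.\tag{5.12}$$
For bounded $n$, $E[Z]$ is bounded, so we may assume that $n$ is large.

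Let $\underline k$ be the least level satisfying (4.2). Let $k_*$ be the least level such that all levels from $k_*$ to $\bar k$ are good, with $k_*=2\bar k$ if $\bar k$ is not good. The search succeeds by level $k_*$. This follows from Lemma 5.7, or from $r\ge n$ when $k_*=2\bar k$. Thus
$$E[Z\mid\text{data}]\lesssim\ln n+\exp(Ck_*^{0.9})/n.\tag{5.13}$$

If $k_*=k>\underline k$, then level $k/2$ satisfies (4.2) but is not good. By Proposition 4.2 this has probability at most $C\exp(-k/C)$. The series $\sum_k\exp(Ck^{0.9}-k/C)$ converges. So, by (5.12) and (5.13), the event $k_*>\underline k$ contributes $O(\ln n)$ to $E[K]$.

Now suppose that $k_*=\underline k$. If $\underline k<2C_*\ln n$, the right side of (5.13) is $O(\ln n)$, as required.

Otherwise minimality gives $|d|>\epsilon\underline k/2$. Then $k(\mu)\ge\underline k$ for all $\mu$, so every $\mu$ is regular, and (G3) applies. At the end of round $\ell$ we have $\mu\le(1-\theta)^{2^\ell}$, and Lemma 5.6 gives
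$$\|x-x(\mu)\|+\|s-s(\mu)\|\le\sqrt{n\bar k}\,\Delta_\mu(x,s)\lesssim n\,2^{-2^\ell}.$$
Lemma 3.1 therefore gives $K\lesssim\ln\Gamma$, where
$$\Gamma=Cn+\|\hat x+\hat s\|^2+1/\min_j(\hat x_j+\hat s_j).$$
Finally, $E\|\hat x+\hat s\|^2=n$ and $\Pr(\min_j(\hat x_j+\hat s_j)\le t)\le nt$. Hence $E[\ln\Gamma]\lesssim\ln n$. $\square$

## 6. Application to Other Models

Lemmas 5.1–5.7 are deterministic consequences of (G1) and (G2). They apply to any distribution for which these properties can be verified.

The half-normal law enters only through (G1) and the estimate of $E[\ln\Gamma]$. Those arguments use three facts: the law is sub-Gaussian, it gives mass $O(t)$ to $[0,t]$, and its quantile of order $u\le2/3$ is $O(u)$. Theorem 5.8 therefore also holds when, for example, the planted components are uniform on $[0,1]$.

The result has limitations. We have not estimated $T$, $\theta$ or $\nu$, and the values furnished by the proof are not meant for computation. The theorem does not improve the bound for Potra's algorithm itself, because Lemma 5.5 depends on changing the equations of the outlying components. We use the symmetry of the matrix entries and the strict complementarity of the planted pair, so the model TDMV2 of Anstreicher et al. (1999) is not covered. We prove no lower bound.

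## Appendix

Here we prove Proposition 4.2. We use two published estimates, whose constants depend only on the sub-Gaussian moment.

First, let $\zeta$ have independent sub-Gaussian components of mean zero and variance one. For a fixed matrix $M$, Rudelson and Vershynin (2013, Theorem 2.1) show that
$$\Pr\big(\big|\|M\zeta\|-\|M\|_F\big|>t\|M\|\big)\le2\exp(-t^2/C).$$
Let $X$ have $r$ columns and independent entries of this kind. Apply the inequality to $Xv$, for $v$ in a $1/4$-net of the unit sphere of size at most $9^r$. The norm of $X^\top M^\top MX-\|M\|_F^2I$ is at most twice the largest absolute value of its quadratic form on the net. Consequently, with probability at least $1-2\exp(-t)$,
$$\big|\|MXv\|-\|M\|_F\big|\le C\sqrt{r+t}\,\|M\|\qquad\text{for all unit }v.\tag{A.1}$$

Second, let $X$ be $q\times r$, with $q\ge r$ and i.i.d. entries of this kind. Rudelson and Vershynin (2009, Theorem 1.1) show that
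$$\Pr\big(\sigma_{\min}(X)\le t(\sqrt q-\sqrt{r-1})\big)\le(Ct)^{q-r+1}+\exp(-q/C).$$
Take $q=r+\ell$ and let $t$ be a small constant. Then, with probability at least $1-2\exp(-\ell/C)$,
$$\sigma_{\min}(X)\gtrsim\ell/\sqrt{r+\ell}.\tag{A.2}$$

Below, $(V,m_V)$ is either $(L,n-m)$ or $(L^\perp,m)$, and $\Sigma$ denotes a diagonal matrix of signs.

**Lemma A.1.** Let $Q$ be a fixed set with $|Q|\ge m_V+\ell$, where $\ell\ge1$ is an integer. There is an $n\times n$ matrix $R=R(A)$, with zero columns outside $Q$, such that $R(A\Sigma)=\Sigma R(A)\Sigma$ and each of the following has probability at least $1-C\exp(-\ell/C)$:

(a) $R\xi=\xi$ for all $\xi\in V$;

(b) $\|R_{IJ}\|\le C$, for any given sets $I,J$ of size at most $\ell/C$.

*Proof:* Let $R_{QQ}$ be the identity, and let $F$ be the complement of $Q$. It remains to define $R_{FQ}$, and in (b) we may assume $I\subseteq F$ and $J\subseteq Q$. Each estimate below fails with probability at most $C\exp(-\ell/C)$.

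Suppose that $V=L$, so that $|F|\le m-\ell$. Put $R_{FQ}=-A_F^+A_Q$. By (A.2), $A_F$ has full column rank, which gives (a). The rows of $A_F^+$ indexed by $I$ form the matrix $Y=(\Pi A_I)^+$, where $\Pi$ projects onto the orthogonal complement of the range of $A_{F\setminus I}$. The rank of $\Pi$ is at least $\ell$, so (A.1) gives $\|Y\|\le2/\sqrt\ell$. The matrix $Y$ has rank at most $\ell$ and is independent of $A_J$. A second use of (A.1) gives $\|YA_J\|\le C$.

Suppose that $V=L^\perp$. Fix $Q_0\subseteq Q$ of size $m+\ell$. Put $R_{FQ_0}=A_F^\top(A_{Q_0}^\top)^+$, and let the other columns of $R_{FQ}$ vanish. By (A.2), $A_{Q_0}$ has full row rank, which gives (a). We may assume $J\subseteq Q_0$. Then $R_{IJ}=A_I^\top Y$, where $Y=(A_{Q_0}A_{Q_0}^\top)^{-1}A_J$ is independent of $A_I$. As before, it suffices to show $\|Y\|\lesssim1/\sqrt\ell$. For $\ell\ge m$ this follows from (A.2).

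For $\ell<m$, put $X=A_{Q_0\setminus J}$ and $M=(XX^\top)^{-1/2}$. By (A.2), $\|M\|\lesssim\sqrt m/\ell$. The negative second moment identity (see Tao and Vu 2010) gives $\|M\|_F^2=\sum_{a=1}^m D_a^{-2}$, where $D_a$ is the distance from row $a$ of $X$ to the span of the other rows. When those rows are linearly independent, their span has codimension at most $\ell+1$. So by (A.1), the probability that they are independent and $D_a>C\sqrt\ell$ is at most $2\exp(-\ell)$. By Markov's inequality, at least half the rows have $D_a\le C\sqrt\ell$. Therefore
$$\|M\|_F\gtrsim\sqrt{m/\ell}\gtrsim\sqrt\ell\,\|M\|.$$
By (A.1), the matrix $Z=MA_J$ has $\sigma_{\min}(Z)\ge\|M\|_F/2$. Since $Y=MZ(I+Z^\top Z)^{-1}$, we get $\|Y\|\le2\|M\|/\|M\|_F\lesssim1/\sqrt\ell$. $\square$

In the next two lemmas the ranks $\pi_j$ are fixed. The vectors $f$ and $g$ are arbitrary fixed vectors, supported on $B$ and $N$ respectively, with $|f_j|,|g_j|\le1/i_j$. The functional $\mathcal P$ is defined from this $f$, and no constant depends on $f$ or $g$. We state the lemmas for $V=L$. Their proofs use only Lemma A.1 and symmetry of signs, so their duals hold too.

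**Lemma A.2.** For each $\eta\in(0,1]$ there are $\delta_\eta\in(0,\eta/2]$ and $C_\eta$ with the following property. Let $k\ge C_\eta\ln n$, and let $Q$ be fixed with $|Q|\ge n-m+\eta k$. With probability at least $1-C_\eta\exp(-k/C_\eta)$, for every $S$ with $w(S)\le\delta_\eta k$, the matrix $R$ of Lemma A.1 for the set $Q\setminus S$ fixes $L$ pointwise and satisfies
$$\mathcal P(Ru)\le C_\eta\big(\|(u-\tau g)_{Q\setminus S}\|_++|\tau|\sqrt k\big)\qquad\text{for all }u,\tau .\tag{A.3}$$

*Proof:* Constants may depend on $\eta$. First fix $S$ with $|S|\le\eta k/2$, and take $\ell=\lceil\eta k/2\rceil$.

Partition each block into boundedly many parts that are small enough for Lemma A.1(b). Apply that bound with $J$ any such part, and with $I$ any such part, any singleton, or any set of weight at most $\eta'k$. By Lemma 4.1(b) there are at most $n(2n+\exp(5\sqrt{\eta'}k))$ pairs. For a small constant $\eta'$, the union bound has failure probability at most $C\exp(-k/C)$. Lemma 4.1(a) then gives
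$$\|Ru\|_\circ\lesssim\|u\|_+\qquad\text{for all }u.\tag{A.4}$$

Property (A.4) is invariant under changes of column signs. Since the entries are symmetric, we may replace $A$ by $A\Sigma$, where $\Sigma=\operatorname{diag}(\sigma)$ has independent random signs. Condition on an $A$ that satisfies (A.4).

For $I\in\mathcal F$ and each block $J$, the matrices $R_{I\cdot}\operatorname{diag}(g)$ and $\operatorname{diag}(f)R_{\cdot J}$ have rank at most $k$. By (4.1) and (A.4) they have bounded norm. Also $|\mathcal F|\le n+\exp(5k)$. So (A.1), applied to $\sigma$ with $t=Ck$, gives
$$\|R\Sigma g\|_\circ\lesssim\sqrt k,\qquad\max_J\|(R^\top\Sigma f)_J\|\lesssim\sqrt k,$$
with failure probability at most $C\exp(-k)$.

The vector $\operatorname{diag}(f)R\Sigma g$ is supported on $B$ and depends only on $\sigma_N$. When the first bound above holds, its norm is $\lesssim\sqrt k$. Applying (A.1) to $\sigma_B$ gives $|f^\top\Sigma R\Sigma g|\lesssim k$, with failure probability at most $2\exp(-k)$.

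Thus the matrix belonging to $A\Sigma$, which we again call $R$, satisfies $\mathcal P(Rg)\lesssim\sqrt k$ and $\mathcal P(Ru)\lesssim\|u\|_+$ for all $u$. Since $Ru=R(u-\tau g)_{Q\setminus S}+\tau Rg$, this proves (A.3) for the fixed $S$. By Lemma 4.1(b), a sufficiently small $\delta_\eta$ permits a union bound over $S$. $\square$

**Lemma A.3.** There are constants $0<2\delta\le\epsilon\le1/4$ with the following property. Suppose that $C\ln n\le k<m/4$ and $|d|\le\epsilon k$, and let $W$ be the first block of $B$. Then the inequality in (G2) holds for all $\xi$, $\tau$ and $S$, with probability at least $1-C\exp(-k/C)$.

*Proof:* Here $n_1>3k$, so $|W|=k$. Write
$$\Xi=\|(\xi-\tau g)_{N\setminus S}\|_++|\tau|\sqrt k .$$

Apply Lemma A.2 to $Q=N\cup W$ with $\eta=1/2$. Put $\delta'=\delta_{1/2}/2$, and require $\delta\le\delta'$. Enlarge $S$ by the indices $j\in W$ with $|\xi_j|>\|\xi_W\|_1/(\delta'k)$. There are at most $\delta'k$ of them, each of weight one. The remaining part of $\xi_W$ has norm at most $\|\xi_W\|_1/\sqrt{\delta'k}$. Hence
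$$\mathcal P(\xi)\le C_2\big(\|\xi_W\|_1/\sqrt k+\Xi\big),\tag{A.5}$$
where $C_2$ does not depend on $\epsilon$. Choose $\epsilon\le1/4$ so that $5C_2\sqrt\epsilon\le1/2$.

Next fix $W_0\subseteq W$ with $2\epsilon k\le|W_0|\le4\epsilon k$. Apply Lemma A.2 to $Q=N\cup W_0$ with $\eta=\epsilon$. For the matrix $R$ belonging to $Q\setminus S$,
$$\xi=R\xi_{W_0}+R\xi_N,\qquad\|R\xi_N\|_\circ\lesssim\Xi .$$
Thus $\xi_W$ lies within $C\Xi$ of the subspace
$$\mathcal V=\{(Ru)_W\mid\operatorname{supp}u\subseteq W_0\},$$
whose dimension is at most $4\epsilon k$.

Replacing $A$ by $A\Sigma$ replaces $\mathcal V$ by $\Sigma\mathcal V$. So the length of the projection of $e_W$ onto $\mathcal V$ has the same law as that of an independent vector of signs. By (A.1) this length is at most $3\sqrt{\epsilon k}$, with failure probability at most $2\exp(-k/C)$. For small $\delta$ the bound holds simultaneously for all $S$, by Lemma 4.1(b). Consequently
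$$e^\top\xi_W\le3\sqrt{\epsilon k}\,\|\xi\|_\circ+C\sqrt k\,\Xi .$$
Now use $\|\xi_W\|_1=e^\top\xi_W+2\|\xi_W^-\|_1$ and $|S|\le\epsilon k$ to obtain
$$\|\xi_W\|_1/\sqrt k\le5\sqrt\epsilon\,\|\xi\|_\circ+2\|\xi^-_{W\setminus S}\|+C\Xi .$$
Substitute this in (A.5) and absorb the first term into the left side. $\square$

*Proof of Proposition 4.2:* Take $\epsilon$ and $\delta$ from Lemma A.3, and decrease $\delta$ so that $\delta\le\delta_{\epsilon/2}$.

For (G1), the $j$th smallest component of $\hat x_B$ is at most $j/(8n_1)$ with probability at most
$$\binom{n_1}j\Big(\frac j{8n_1}\Big)^j\le2^{-j}.$$
Sum over $j>\delta k/4$. Since $n_1\le2k/\alpha_k$, and $i_j\lesssim\pi_j/k$ outside $S_0$, this gives the lower bound. A chi-square tail estimate gives $\|\hat x\|^2\lesssim n_1+k\lesssim k/\alpha_k$, with failure probability at most $\exp(-k)$.

If $k<m/4$, then $n_1\ge3m/4>3k$, and the half-normal quantile of order $2k/n_1$ is $\lesssim\alpha_k$. By Chernoff's inequality, at least $k$ components lie below this quantile, except with probability $\exp(-k/4)$. This proves (G1), and its dual is proved in the same way.

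Now condition on a planted pair satisfying (G1) and its dual. This does not change the law of $A$. After division by a constant, the vectors $f$ and $g$ of Section 4 satisfy $|f_j|,|g_j|\le1/i_j$. The first case of (G2) is then Lemma A.3. The second is Lemma A.2 with $Q=N$ and $\eta=\epsilon/2$. The dual lemmas give the dual of (G2).

Finally, if $|d|>\epsilon k/2$, then $k\lesssim|d|\le n$. Apply (A.2) to $A_B$ or its transpose with $\ell=|d|$, and apply (A.1) to $A$ with $M=I$ and $t=n$. This gives (G3). $\square$
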